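# Quartic limit and cubic law for the speedup of global search by selection and crossover

Claude

*Autonomous unpublished manuscript*

**Abstract**

One round of selection and biased crossover has been reported to speed up global search quadratically on random polynomial cost functions. This work asks how large the speedup can be when neither the cost function nor the selection rule is restricted. We measure a solution by the number $S$ of random samples needed to match its cost. With $M$ parents and $M$ offspring, the largest attainable $S$ is $M^4$ up to logarithmic factors, even for arbitrary real crossover weights. A second generation breaks every polynomial bound, giving $S\ge M^{c\log M/\log\log M}$. For $r$ generations bred from pools of at most $M$ states, we prove that $\log S=O(r^3\log^2M)$, whatever the dimension. A cost function built from Hamming codes attains this order for a wide range of $r$. The largest information gain is therefore cubic in the number of generations, and exceeds the classical gain on additive costs by a factor of order $r\log M$.

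**INTRODUCTION**

A search heuristic can be judged by the number of random restarts that it replaces. Isomura [1] studied a scheme that samples $M$ binary states, assigns them weights, and produces $M$ offspring, each of whose coordinates is copied from a parent drawn with those weights. For random polynomials with isotropic coefficients, a Gaussian approximation indicated that a biased crossover of the best two states is optimal and replaces $M^2$ samples. That analysis concerns one ensemble and one generation. It leaves open whether the exponent two belongs to the cost function or to the crossover operator, and what happens when the operator is repeated.

General limits are known for algorithms without crossover. Lehre and Sudholt [2] bounded the time that any unary unbiased algorithm needs to hit a target set, provided that the set is a very small part of the state space. Brandenberger, Doron-Arad and Mossel [3] studied optimal policies with abstract recombination operators, and solved a one-dimensional Gaussian case. Livnat et al. [4] analysed product-distribution populations on arbitrary Boolean functions, but proved convergence rather than limits on speed.

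In population genetics, the corresponding quantity is the information accumulated by selection [5,6]. On additive costs, a recombining population gains order $\sqrt{\log M}$ standard deviations per generation under strong selection [7–9]. This corresponds to $\log S$ of order $r^2\log M$. For arbitrary fitness, Hledík, Barton and Tkačik [10] bounded the rate of accumulation by the population size times the cost of selection. In the present setting, counting the possible choices of parents likewise gives $\log S=O(rM\log M)$. A gap that is exponential in $\log M$ thus separates the additive picture from the general bound.

This work closes that gap for the operator of ref. [1]. For one generation, additive costs are extremal and the exponent is exactly four. From the second generation onwards they are far from extremal, and the general law is $r^3\log^2M$. To our knowledge, none of these statements has appeared before.

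**RESULTS**

**Overview of search schemes and their speedup**

Let $X=\{-1,1\}^N$, with uniform distribution $\mu$. Coordinates are called loci. For $m\in[-1,1]^N$, let $P_m$ be the product distribution on $X$ with mean $m$. Logarithms are natural, $M\ge2$, and $C,c>0$ denote absolute constants that may change between lines. **Table 1** lists the main notation.

Let $L:X\to\mathbb R$ be any cost function. The expected number of uniform samples needed to match a state $y$ is

$$S(y)=\frac1{\mu\{x:L(x)\le L(y)\}}.\tag{1}$$

Considering the most costly member of $\{y:S(y)\ge\sigma\}$ shows that

$$\mu\{y:S(y)\ge\sigma\}\le1/\sigma.\tag{2}$$

We write $S$ for the largest value of $S(y)$ among the states sampled in a run. In this notation, the quadratic speedup of ref. [1] reads $S\approx M^2$.

A *single-generation scheme* samples independent uniform parents $x^{(1)},\dots,x^{(M)}$. It then samples $M$ offspring, each from a distribution $P_m$ with $m$ in

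$$\Delta=\Big\{\sum_jf_jx^{(j)}:\ f_j\ge0,\ \sum_jf_j\le1\Big\}.\tag{3}$$

The case $\sum_jf_j=1$ is equation (4) of ref. [1], and a smaller sum adds mutation. The weights may change between offspring.

An *$r$-generation scheme* starts from generation $0$, which consists of $M$ independent uniform states. For $t=1,\dots,r$, it forms a *pool*, that is, a nonempty multiset of at most $M$ vectors. Each vector is a state of generation $t-1$, a stored state, or the blank vector $0$. Generation $t$ consists of $M$ independent samples from $P_{m_t}$, where $m_t$ is the mean of the pool. After seeing each generation, the scheme may store one of its states permanently. This class covers the univariate marginal distribution algorithm without margins [11], together with elitism and adaptive mutation.

In both classes, every choice may be random and may depend on the whole history and on complete knowledge of $L$.

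**Speedup in a single generation**

We identify a function $F:X\to\mathbb R$ with its multilinear extension, so that $F(m)=\mathrm E_{P_m}[F]$. If $F$ is the indicator of a target set, $F(m)$ is the probability that an offspring hits the target. The following inequality controls all weights at once.

***Lemma 1 (maximal inequality).*** *For every $N$ and every $F:X\to\mathbb R$,*

$$\Big(\mathrm E\sup_{m\in\Delta}F(m)^2\Big)^{1/2}\le CM(\log M)^4\,\big(\mathrm E_\mu F^2\big)^{1/2}.\tag{4}$$

Two Hamming-distant states can have unrelated values of $F$, and $\Delta$ has $M$ continuous parameters. Nevertheless, the bound does not involve $N$. The reason is that a parent of weight $f$ contributes a factor of only about $M^f$, and the weights sum to at most one.

***Theorem 1 (quartic limit).*** *For every cost function, every single-generation scheme and every $\sigma\ge1$,*

$$\Pr[S\ge\sigma]\le CM^2(\log M)^4\sigma^{-1/2}.\tag{5}$$

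*Conversely, let $L(x)=N^{-1/2}\sum_ix_i$, and give equal weights to the best $\lceil\log M\rceil$ parents. If $N$ is sufficiently large in terms of $M$, then $S\ge cM^4(\log M)^{-6}$ with probability $1-o(1)$ as $M\to\infty$.*

Two parents with a fixed bias cannot achieve this. The offspring of a fixed pair is uniformly distributed, so a union bound over pairs and offspring gives $\Pr[S\ge\sigma]\le CM^3/\sigma$. The optimality of two parents found in ref. [1] therefore does not extend to all cost functions.

**Speedup over several generations**

We fix a target set $A\subseteq X$, put $T=r+1$ and $m_0=0$, and first simplify the scheme.

By fixing its auxiliary randomness, we may take the scheme to be deterministic. We may assume that it always stores a state, and that it fills every later pool with the first state of $A$ that it sees. We add a last pool consisting of one state $Y=m_T$ of generation $r$. The scheme then hits $A$ exactly when $Y\in A$.

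Call an unstored state of generation $t$ *heavy* if it occupies more than $1/T$ of the places that unstored states of generation $t$ occupy in pool $t+1$. Stored and heavy states are *named*, and the others are *light*. The *skeleton* of a run records the pool sizes, the indices of the named states, and the multiplicities of the named states and of the blank in every pool. This requires at most $3T+1$ integers in $\{0,\dots,M\}$ per generation. Hence there are at most $M^{8T^2}$ skeletons.

We choose the skeleton with the largest probability of occurring together with $Y\in A$. We force the scheme to follow it, replacing any inconsistent choice by a consistent one. The hitting probability falls by a factor of at most $M^{8T^2}$. From now on the skeleton is deterministic. Let

$$H=-\log\Pr[Y\in A],$$

and let $\mathrm E^*$ denote expectation conditional on $Y\in A$.

Next, we trace $Y$ backwards through the genetic contributions of its ancestors [12]. Write $x^{(t,j)}$ for the states of generation $t$, and $\mathcal F_t$ for the history of generations $0,\dots,t-1$. Start from $u_T=m_T$. In $u_{t+1}$, expand $m_{t+1}$ as the mean of its pool, and then replace every state of generation $t$ by $m_t$. This defines

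$$u_{t+1}=(1-W_t)v_t+\sum_jw_{t,j}x^{(t,j)},\qquad u_t=(1-W_t)v_t+W_tm_t,\tag{6}$$

where $W_t=\sum_jw_{t,j}$, and $v_t$ is a convex combination of $0$ and states stored before generation $t$.

The skeleton determines $W_t$, the coefficients of $v_t$, and the weights of the named states. Each light weight is at most $W_t/T$ and takes at most $M+1$ possible values. Moreover, $u_t$ is $\mathcal F_t$-measurable and $u_0=0$.

For $u\in[-1,1]^N$, write $u_i(y)=(1+yu_i)/2$ and $u_i[g]=\sum_{y=\pm1}u_i(y)g(y)$. For functions $\theta_i$ on $\{-1,1\}$, put $\langle u,\theta\rangle=\sum_iu_i[\theta_i]$.

***Lemma 2 (shift of an additive statistic).*** *Let $\Lambda>0$, and let $\theta_1,\dots,\theta_N:\{-1,1\}\to[-\Lambda,\Lambda]$ be $\mathcal F_t$-measurable. Then*

$$\mathrm E^*\langle Y,\theta\rangle\le\mathrm E^*\langle u_t,\theta+\theta^2/\Lambda\rangle+65\Lambda\,(H+2T^2\log M).\tag{7}$$

Let $D_t$ be the expected Kullback–Leibler divergence from $P_{u_t}$ of the law of $Y$ given $\mathcal F_t$, all conditional on $Y\in A$. Then $D_T=0$ and $D_0\ge\log(1/\mu(A))$. The key step is that $D_t-D_{t+1}$ is bounded by the mean of an additive statistic, although $A$ is arbitrary. The coefficients of this statistic are $O(\log M)$, so Lemma 2 applies.

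***Lemma 3 (information gained in one generation).*** *For $0\le t<T$,*

$$D_t\le D_{t+1}+C\,(H+T^2\log M)\log M.\tag{8}$$

***Theorem 2 (cubic law).*** *For every $N$, every $r\ge1$, every cost function and every $r$-generation scheme,*

$$\log S\le Cr^3\log^2M\tag{9}$$

*with probability at least $1-M^{-(r+1)^2}$.*

**Application to a cost function built from Hamming codes**

We now show that equation (9) cannot be improved. Take $\ell$ disjoint segments of $2^a-1$ loci, and ignore any remaining loci. Label the loci of each segment by the nonzero vectors of $\mathbb F_2^a$. The syndrome of a segment is the sum of the labels at which the state equals $-1$ [13]. Define

$$L(x)=\text{the number of segments with nonzero syndrome}.\tag{10}$$

Under $\mu$, the syndromes are independent and uniform. A state of zero cost therefore has $\log S=\ell a\log2$. A segment with nonzero syndrome has exactly one locus, its *key*, whose flip makes the syndrome zero. Thus every state is within $\ell$ flips of a global minimum, although global minima are extremely rare.

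***Theorem 3 (attainability).*** *For suitable $\ell$ and $a$ in equation (10), the following hold with probability $1-o(1)$ as $M\to\infty$.*

*(i) If $N\ge M^{1/2}$, a two-generation scheme attains $\log S\ge(\tfrac16-o(1))\log^2M/\log\log M$.*

*(ii) If $C\log\log\log M\le r\le M^{1/30}$ and $N\ge M^r$, an $r$-generation scheme attains $\log S\ge cr^3\log^2M$.*

The scheme in (ii) has two phases. Repeated biased crossover with a stored state isolates each key from $M^{cr}$ other mutations, which makes each key worth order $r\log M$ nats. Multi-parent crossover then assembles order $r^2\log M$ keys in one state. The product of these two quantities is the cubic law.

**DISCUSSION**

The exponent two in ref. [1] reflects the ensemble studied there. The operator itself permits the exponent four and no more, and after one further generation it permits a superpolynomial speedup. The extra power comes from combining changes that are individually rare and were found in different offspring. Breeders exploit this principle in gene pyramiding [14]. Theorem 2 shows that no cost function can improve on it by more than a constant factor in $\log S$, within the range of Theorem 3(ii).

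Because $L$ is arbitrary, the upper bounds also hold for the proxy cost $L'$ of ref. [1], which assigns to each state the cost reached from it by gradient descent. In that case $S$ counts restarts of the descent. The bounds do not cover schemes that put the resulting local minima into the pool.

Theorem 3(ii) concerns the capacity of the operator. Its scheme uses the known keys and a very large dimension. In part (i), knowledge of the keys is unnecessary, because they appear as single-locus mutants of lower cost.

Three questions remain open. First, for two generations our bounds differ by a factor $\log\log M$. Second, for several generations with arbitrary real weights, we obtain only the dimension-dependent bound $O(r^3\log^2(rMN))$ (see Notes on Theorem 2). Third, all offspring in a generation share one pool here. We do not know whether the cubic law holds when each offspring has individually chosen parents.

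**METHODS**

**Standard tools**

We use two results from harmonic analysis.

- *Bonami's inequality* [15,16]. If $g(x)=\sum_I\hat g(I)\prod_{i\in I}x_i$ has complex coefficients and $q\ge2$, then $\|g\|_q^2\le\sum_I(q-1)^{|I|}|\hat g(I)|^2$ under $\mu$.
- *Stein's maximal theorem* [17], for the noise semigroup. Under $\mu$, $\|\sup_{0\le\rho\le1}|F(\rho x)|\|_2\le C\|F\|_2$, with $C$ independent of $N$.

We also use the Poisson bound: a nonnegative subharmonic function on a disc of radius $R$ is at most $(R+s)/(R-s)$ times its boundary average on the concentric disc of radius $s<R$.

For divergences, we use the chain rule, convexity, data processing, and superadditivity with respect to a product reference [18]. Jensen's inequality gives $\mathrm E^*\phi\le H+\log\mathrm Ee^\phi$ for any $\phi$. Grouping weights by dyadic rank is borrowed from chaining [19].

**Derivation of Lemma 1**

The left-hand side of equation (4) increases with $M$, so we may assume that $M$ is large. Put $\eta=1/\log M$.

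*Step 1: adding one parent.* For a multilinear polynomial $G$ with complex coefficients, $m\in\mathbb C^N$ and $v\ge0$, define

$$B_v(m)=\Big(\sum_{I\subseteq[N]}v^{|I|}|\partial_IG(m)|^2\Big)^{1/2}.$$

Then $B_0=|G|$, and $B_v$ increases with $v$. For uniform $x$, $z\in\mathbb C$ and $q\ge2$, the triangle inequality in $L^{q/2}$ and Bonami's inequality give

$$\|B_v(m+zx)\|_q^2\le\sum_{I\cap I'=\emptyset}v^{|I|}\big((q-1)|z|^2\big)^{|I'|}|\partial_{I\cup I'}G(m)|^2=B_{v+(q-1)|z|^2}(m)^2.\tag{11}$$

*Step 2: adding all parents.* Fix $a,b,\lambda$ with $0<a\le\min(b,\lambda)$. Let $U$ consist of $a,\ a/(1+\eta),\ a/(1+\eta)^2,\dots$, down to the first term that is at most $\eta a/M$. Then $|U|=O(\log^2M)$. Put

$$\Gamma=M|U|\frac{2+\eta}\eta=O(M\log^3M),\qquad q(s)=1+\frac\lambda s\ge2\quad(s\in U),\qquad\lambda'=(1+\eta)^2\lambda.$$

For a set $J$ of parents, $s\in U$ and $\beta\ge0$, let $Z(J,s,\beta,m)$ be the supremum of $|G(m+\sum_{j\in J}f_jx^{(j)})|$ over weights that admit ceilings $s_j\in U$ with

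$$0\le f_j\le s_j\le s,\qquad\sum_{j\in J}s_j\le\beta.$$

An empty supremum is zero. We claim that

$$\|Z(J,s,\beta,m)\|_{q(s)}\le|U|^{1/q(s)}\,\Gamma^{\beta/\lambda}B_{\lambda'\beta}(m).\tag{12}$$

This is clear for $J=\emptyset$, and we use induction on $|J|$. Singling out the largest ceiling gives $Z\le\max_{s'}Z_{s'}$, where $s'\in U$, $s'\le\min(s,\beta)$, and

$$Z_{s'}=\max_{j\in J}\ \sup_{0\le f\le s'}Z\big(J\setminus\{j\},s',\beta-s',m+fx^{(j)}\big).$$

Write $q'=q(s')$. As a function of complex $f$, the $q'$-th power of the inner term is a continuous supremum of powers of moduli of polynomials. It is therefore subharmonic.

We apply the Poisson bound on the circle $|f|=(1+\eta)s'$ and replace the maximum over $j$ by a sum. We then apply the induction hypothesis conditionally on $x^{(j)}$, followed by equation (11). Since $(q'-1)(1+\eta)^2s'^2=\lambda's'$, this yields

$$\mathrm EZ_{s'}^{q'}\le\Gamma\cdot\Gamma^{q'(\beta-s')/\lambda}B_{\lambda'\beta}(m)^{q'}.$$

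Because $1/q'\le s'/\lambda$, we have $\|Z_{s'}\|_{q'}\le\Gamma^{\beta/\lambda}B_{\lambda'\beta}(m)$. Finally, $q(s)\le q'$, and the maximum over $s'$ costs a factor $|U|^{1/q(s)}$. This proves equation (12).

Weights with $f_j\le a$ and $\sum_jf_j\le b$ admit ceilings $s_j\le(1+\eta)f_j+\eta a/M$, whose sum is at most $(1+2\eta)b$. Hence

$$\Big\|\sup_{0\le f_j\le a,\ \sum f_j\le b}\Big|G\Big(\sum_jf_jx^{(j)}\Big)\Big|\Big\|_2\le|U|^{1/2}\,\Gamma^{(1+2\eta)b/\lambda}B_{(1+\eta)^4b\lambda}(0).\tag{13}$$

*Step 3: no dominant parent.* Take $G=F$, $a=1-2^{-7}$, $b=1$ and $\lambda=(1+\eta)^{-4}$. Since $B_1(0)=\|F\|_2$ and $\Gamma^{1+O(\eta)}=O(\Gamma)$, equation (13) proves equation (4) for weights that are all at most $1-2^{-7}$.

*Step 4: one dominant parent.* Fix a parent $x$ with weight $f>1-2^{-7}$. By continuity we may assume $f<1$. Then $1-f\in(\delta/2,\delta]$ for some $\delta\in\{2^{-7},2^{-8},\dots\}$, and the other weights sum to at most $\delta$. Given $x$, define

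$$G_z(w)=F(zx+w)-F((1-\delta)x).$$

Let $\Omega_\delta$ be the supremum of $|G_f(w)|$ over these $f$ and over the admissible combinations $w$ of the other parents.

We apply the Poisson bound in $z$, with centre $1-3\delta/4$ and radii $\delta/4$ and $\delta/2$. We then apply equation (13) to $G_z$ with $a=b=\delta$ and $\lambda=1/16$. With $v=\delta/8$, this gives

$$\mathrm E\Omega_\delta^2\le3|U|\Gamma^{1/2}\max_z\mathrm E_xB_v(0)^2.$$

Here $B_v$ is formed from $G_z$, and $z$ ranges over the outer circle. On this circle, $|z|\le1-\delta/4$ and $|z-(1-\delta)|\le\delta$. Writing $k=|I|$, orthogonality gives

$$\begin{aligned}\mathrm E_xB_v(0)^2&=\sum_I\hat F(I)^2\Big[|z^k-(1-\delta)^k|^2+(|z|^2+v)^k-|z|^{2k}\Big]\\&\le\sum_I\hat F(I)^2\,(k^2\delta^2+k\delta)(1-\delta/8)^{k-1}.\end{aligned}$$

The sum of the last multiplier over dyadic $\delta$ is bounded uniformly in $k$. Thus $\sum_\delta\mathrm E\Omega_\delta^2\le C|U|\Gamma^{1/2}\|F\|_2^2$.

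Stein's theorem controls the remaining term $\sup_\delta|F((1-\delta)x)|$. Summing over the $M$ choices of $x$, the expected squared supremum in this case is at most

$$CM|U|\Gamma^{1/2}\|F\|_2^2\le CM^2\|F\|_2^2.$$

Together with Step 3, this proves Lemma 1. ∎

**Derivation of Theorem 1**

Let $F$ be the indicator of $\{y:S(y)\ge\sigma\}$, so that $\|F\|_2\le\sigma^{-1/2}$ by equation (2). Given the past, each offspring lies in this set with probability at most $\sup_\Delta F$. Each parent lies in it with probability at most $1/\sigma$. A union bound and Lemma 1 give equation (5).

For the converse, put $n=\lceil\log M\rceil$. For every set of $n$ parents, generate $M$ potential offspring with equal weights. The data at different loci are independent and identically distributed. The cost of an offspring minus the mean cost of its parents has variance $1-1/n$, and is uncorrelated with the parental costs and with the other such differences.

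By the multivariate central limit theorem, as $N\to\infty$ the parental costs become independent standard Gaussians. The offspring of the best $n$ parents have costs

$$\text{mean cost of the best $n$ parents}+\sqrt{1-1/n}\;g_k,\qquad k=1,\dots,M,$$

where the $g_k$ are further independent standard Gaussians.

Let $\Phi$ be the Gaussian distribution function, and define $\tau$ by $\Phi(-\tau)=2n/M$. With probability $1-o(1)$, at least $n$ parental costs and at least one $g_k$ are below $-\tau$. The best offspring then has cost below $-(2-1/n)\tau$. For sufficiently large $N$, its value of $S$ is at least $\exp(2\tau^2-2\tau^2/n)$.

The Gaussian tail estimates give $\tau^2\le2\log M$ and $e^{\tau^2/2}\ge cM(\log M)^{-3/2}$. Hence $S\ge cM^4(\log M)^{-6}$. ∎

**Derivation of Lemma 2**

By scaling, we may assume $\Lambda=1/65$. For $t\le s\le T$, define

$$g_i^{(s)}=1+\theta_i+\Big(1+\frac{64(T-s)}T\Big)\theta_i^2,\qquad G_s=\prod_iu_{s,i}[g_i^{(s)}].$$

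Then $|g_i^{(s)}-1|\le2|\theta_i|$, and in particular $1/2\le g_i^{(s)}\le2$. We show that, without conditioning on $Y\in A$,

$$\mathrm E[G_{s+1}\mid\mathcal F_s]\le M^{2T}G_s.\tag{14}$$

Write $g=g^{(s+1)}$, $m=m_s$, $W=W_s$, $w_j=w_{s,j}$ and $x^{(j)}=x^{(s,j)}$. Let

$$u'=u_s+\sum_{j\text{ named}}w_j(x^{(j)}-m)\in[-1,1]^N.$$

The named indices and weights are deterministic. Independence across loci therefore gives

$$\mathrm E\Big[\prod_iu'_i[g_i]\ \Big|\ \mathcal F_s\Big]=\prod_iu_{s,i}[g_i].\tag{15}$$

From $1+z\le e^z$,

$$G_{s+1}\le\prod_iu'_i[g_i]\cdot\exp\Big(\sum_{j\text{ light}}w_j\xi_j\Big),\qquad\xi_j=\sum_i\frac{g_i(x_i^{(j)})-m_i[g_i]}{u'_i[g_i]}.$$

The light weights lie in $[0,W/T]$ and sum to at most $W$. Hence $\sum_jw_j\xi_j$ is at most the maximum of $(W/T)\sum_{j\in J}\xi_j$ over sets $J$ of at most $T$ light indices. There are at most $M^{2T}$ such sets.

Given $\mathcal F_s$ and the named states, the $\xi_j$ are independent. Each is a sum of independent centred terms bounded by one, with total variance at most $16\langle m,\theta^2\rangle$. Equation (6) gives $W\langle m,\theta^2\rangle\le\langle u_s,\theta^2\rangle$. Using $e^z\le1+z+z^2$ for $|z|\le1$, the conditional mean of $\exp(\sum_jw_j\xi_j)$ is therefore at most

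$$M^{2T}\exp\big(16\langle u_s,\theta^2\rangle/T\big).$$

At each locus,

$$u_{s,i}[g_i]\exp\big(16u_{s,i}[\theta_i^2]/T\big)\le u_{s,i}[g_i]+64u_{s,i}[\theta_i^2]/T=u_{s,i}[g_i^{(s)}].$$

Combining these bounds with equation (15) proves equation (14).

Finally, $G_T\ge e^{\langle Y,\theta\rangle}$ and $G_t\le e^{\langle u_t,\theta+65\theta^2\rangle}$. Iterating equation (14) gives

$$\mathrm E\exp\big(\langle Y,\theta\rangle-\langle u_t,\theta+65\theta^2\rangle\big)\le M^{2T^2}.$$

The inequality $\mathrm E^*\phi\le H+\log\mathrm Ee^\phi$ completes the proof. ∎

**Derivation of Lemma 3**

Throughout this derivation, laws are conditional on $Y\in A$. We write $D(\xi\mid\mathcal G\,\|\,R)$ for the expected divergence from $R$ of the law of $\xi$ given $\mathcal G$. We fix $t$ and omit it from $m_t,v_t,W_t,w_{t,j}$ and $x^{(t,j)}$.

The divergences below are finite. Indeed, a value that has probability zero at some locus under $u_t$ also has probability zero under every later $u_s$.

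*Step 1: blocks and tags.* Rank the states of generation $t$ by decreasing weight, breaking ties by index. For $0\le b\le b_*=\lfloor\log_2M\rfloor$, block $I_b$ consists of the ranks from $2^b$ to $2^{b+1}-1$. Every weight in $I_b$ is at most $2^{-b}$. Put

$$V_b=\sum_{j\in I_b}w_j,\qquad\pi_{b,i}(y)=V_b^{-1}\sum_{j\in I_b}w_j\mathbf 1\{x_i^{(j)}=y\},$$

with $\pi_{b,i}=m_i$ when $V_b=0$. Then

$$u_{t+1,i}(y)=(1-W)v_i(y)+\sum_bV_b\pi_{b,i}(y).\tag{16}$$

Given $\mathcal F_{t+1}$ and $Y$, we attach independent random tags $c_i\in\{\ast,0,\dots,b_*\}$ to the loci. Their probabilities are proportional to the corresponding terms of equation (16) at $y=Y_i$. Put $\hat Y_i=(Y_i,c_i)$.

For $-1\le b\le b_*$, define the reference laws

$$R_i^b(y,c)=\begin{cases}(1-W)v_i(y)&c=\ast,\\V_c\,\pi_{c,i}(y)&0\le c\le b,\\V_c\,m_i(y)&c>b.\end{cases}$$

Let $\mathcal G_b$ be generated by $\mathcal F_t$, the list $(V_c)_c$, and the indices, weights and coordinates of the states in blocks $0,\dots,b$. Define

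$$K_b=D\big(\hat Y\mid\mathcal G_b\,\big\|\,\textstyle\bigotimes_iR_i^b\big).$$

For $b=b_*$, the tags have the same conditional law under both measures, so $K_{b_*}=D_{t+1}$. Dropping the tags and then the list $(V_c)_c$ shows that $K_{-1}\ge D_t$.

*Step 2: removing one block.* Let $\mathcal S_b$ be generated by $\mathcal G_{b-1}$ and the indices and weights of block $b$. Let $\zeta_i$ be the vector of the values of the states of this block at locus $i$. Define the prediction

$$\bar\pi_{b,i}=\mathrm E^*[\pi_{b,i}\mid\mathcal S_b,\zeta_{<i}].$$

Let $\bar R_i$ be $R_i^b$ with $\pi_{b,i}$ replaced by $\bar\pi_{b,i}$.

Given $\mathcal S_b$, consider the measure that draws $\zeta$ from its true law and then draws each $\hat Y_i$ independently from $R_i^b$. The expected divergence of the true law of $(\zeta,\hat Y)$ from this measure is $K_b$. Under this measure, $\hat Y_{<i}$ depends on $\zeta$ only through $\zeta_{<i}$. Hence $\hat Y_i$ has law $\bar R_i$ given $(\zeta_{<i},\hat Y_{<i})$.

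Applying the chain rule to the pairs $(\zeta_i,\hat Y_i)$, and dropping $\zeta_i$ from the $i$th term, gives

$$K_b\ge\sum_iD(\hat Y_i\mid\mathcal S_b,\zeta_{<i},\hat Y_{<i}\,\|\,\bar R_i).$$

On the other hand, the chain rule and convexity give

$$K_{b-1}\le\sum_iD(\hat Y_i\mid\mathcal S_b,\zeta_{<i},\hat Y_{<i}\,\|\,R_i^{b-1}).$$

The two references differ only on the tag $b$. Put $\rho_{b,i}(y)=\bar\pi_{b,i}(y)/m_i(y)$, with $\rho_{b,i}(y)=1$ when $m_i(y)=0$. Subtracting and summing over $b$, we obtain

$$D_t\le D_{t+1}+\mathrm E^*\sum_{i,b}\mathbf 1\{c_i=b\}\log\rho_{b,i}(Y_i).\tag{17}$$

*Step 3: an additive statistic.* A pool has at most $M$ members, so every nonzero $m_i(y)$ is at least $1/(2M)$. Hence $\rho_{b,i}\le2M$. Put $\Lambda=\log(2M)$ and $\psi(\rho)=\max(\log\rho,-1)$, and define

$$\theta_i(y)=\sum_b\frac{V_b\pi_{b,i}(y)}{u_{t+1,i}(y)}\,\psi(\rho_{b,i}(y)).$$

Where this expression is undefined, we set it to zero. The functions $\theta_i$ are $\mathcal F_{t+1}$-measurable and satisfy $|\theta_i|\le\Lambda$. Averaging equation (17) over the tags and applying Lemma 2 gives

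$$D_t-D_{t+1}\le\mathrm E^*\langle u_{t+1},\theta+\theta^2/\Lambda\rangle+65\Lambda(H+2T^2\log M).\tag{18}$$

We bound $\theta_i^2$ by Jensen's inequality. Conditioning on $(\mathcal S_b,\zeta_{<i})$ then replaces $\pi_{b,i}$ by $m_i\rho_{b,i}$. The first term of equation (18) is thus at most

$$\sum_{b,i}\mathrm E^*\Big[V_b\sum_ym_i(y)\,\rho\,\big(\psi(\rho)+\psi(\rho)^2/\Lambda\big)\Big],\qquad\rho=\rho_{b,i}(y).$$

For $0\le\rho\le2M$,

$$\rho\psi(\rho)-\rho+1+\rho\psi(\rho)^2/\Lambda\le C(\rho\log\rho-\rho+1).$$

For $\rho\le e^2$, this holds because the right-hand side vanishes only at $\rho=1$, where both sides vanish to second order. For $\rho\ge e^2$, it follows from $\psi\le\Lambda$ and $\rho\log\rho\le2(\rho\log\rho-\rho+1)$. Since $\sum_ym_i(y)(\rho-1)=0$, the first term of equation (18) is at most

$$C\sum_{b,i}\mathrm E^*\big[V_b\,\mathrm{KL}(\bar\pi_{b,i}\|m_i)\big]\le C\sum_b2^{-b}D\big(\zeta\mid\mathcal S_b\,\|\,P_m^{\otimes|I_b|}\big).\tag{19}$$

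Here we used convexity, $w_j\le2^{-b}$, superadditivity over the states of the block, and the chain rule over loci.

*Step 4: the information in a block.* Conditioning on $Y\in A$ changes the law of the entire run by a divergence of $H$. Therefore, given $\mathcal F_t$, generation $t$ has expected divergence at most $H$ from $P_m^{\otimes M}$.

Each $V_c$ takes at most $2(M+1)$ values, and each weight takes at most $M+1$ values once its index is known. The list $(V_c)_c$, together with the indices and weights of blocks $0,\dots,b$, thus has entropy at most $C(2^b+\log M)\log M$. Conditioning on these data increases the expected divergence by at most this entropy. The chain rule over blocks gives

$$D\big(\zeta\mid\mathcal S_b\,\|\,P_m^{\otimes|I_b|}\big)\le H+C(2^b+\log M)\log M.$$

Hence equation (19) is at most $C(H+\log^2M)$. Substitution into equation (18) proves Lemma 3. ∎

**Derivation of Theorem 2**

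Suppose that the original scheme hits $A$ with probability at least $M^{-T^2}$. After the skeleton is fixed, $H\le9T^2\log M$. Summing Lemma 3 over $t$ gives

$$\log(1/\mu(A))\le D_0\le C'T^3\log^2M$$

for an absolute constant $C'$. By equation (2), this is impossible for $A=\{y:\log S(y)>Cr^3\log^2M\}$ when $C$ is sufficiently large. ∎

**Notes on Theorem 2**

Suppose that the pools may carry arbitrary real weights. Round these to multiples of $1/Q$, where $Q=(2rMN)^4$. The law of the run changes by at most $rMN(M+r+2)/Q$ in total variation. The rounded scheme is an $r$-generation scheme with parameter $Q$ that ignores its surplus samples. Theorem 2 therefore gives $\log S\le Cr^3\log^2(rMN)$ with probability $1-O(1/M)$.

**Derivation of Theorem 3**

Both schemes store the first state $x$ of generation $0$. In both cases $\ell2^{-a}\to0$, so with probability $1-o(1)$ all segments of $x$ have nonzero syndrome and there are $\ell$ keys. A state *carries* a key if it differs from $x$ at that locus.

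Put $k=\lceil\sqrt M\rceil$. The first pool contains $2k$ blanks and $M-2k$ copies of $x$. Generation $1$ therefore flips each locus of $x$ independently with probability $k/M$.

*Part (i).* Take $\ell=\lfloor\log M/(2\log\log M)\rfloor$, and let $2^a$ be the largest power of two not exceeding $M^{1/3}$. The segments contain $o(\sqrt M)$ loci. Thus, for each key, an offspring differs from $x$ within the segments exactly at that key with probability at least $1/(2\sqrt M)$. With probability $1-o(1)$, generation $1$ contains such a state for every key.

The second pool consists of one such state per key. Each of its offspring has zero cost with probability $\ell^{-\ell}\ge M^{-1/2}$. A state of zero cost therefore appears with probability $1-o(1)$, and $\log S=\ell a\log2$ has the stated size.

*Part (ii).* Put $s=\lfloor r/2\rfloor$ and $\ell=\lfloor r^2\log M/5000\rfloor$, so that $\ell\le M^{1/10}$. Let $2^a$ be the largest power of two not exceeding $M^{s/4}$. Once $x$ is fixed, all choices below depend only on the key loci and on auxiliary randomness.

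*Isolation.* For each key, each of pools $2,\dots,s+1$ contains $k$ copies of a state that carries this key and no other key. The rest of its $M$ places are filled with $x$. Every key thus keeps frequency $k/M$. A required carrier is missing from a given generation with probability at most $e^{-\sqrt M/2}$, so all the carriers exist with probability $1-o(1)$. The share of each pool not occupied by $x$ is $\ell k/M\le M^{-1/3}$.

Pool $s+2$ consists of one such carrier per key. Every key then has frequency $1/\ell$.

*Assembly.* Put $\kappa=\log M/(8\ell)$, which is at most one for large $M$. Starting from $p=1/\ell$, we update a nominal frequency by

$$p'=\min\Big\{p+\sqrt{\kappa p(1-p)},\ 1-1/\ell\Big\}.\tag{20}$$

We maintain the condition that the actual key frequencies $p_i$ satisfy $|p_i-p|\le1/(4\ell)$.

Let $\omega$ be the likelihood ratio, on the key loci, of the product law with all frequencies $p'$ to the current law. Since $p(1-p)\ge1/(2\ell)$, we have $p_i(1-p_i)\ge p(1-p)/2$. Consequently,

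$$\mathrm E\omega^2=\prod_i\Big(1+\frac{(p'-p_i)^2}{p_i(1-p_i)}\Big)\le e^{4\kappa\ell+1/2}\le2\sqrt M.$$

The next pool consists of $M$ independent draws from the current generation, with probabilities proportional to $\omega$.

The generation averages of $\omega$ and of $\omega\mathbf 1\{\text{carries key }i\}$ have means $1$ and $p'$, and variances at most $2M^{-1/2}$. We apply Chebyshev's inequality to these averages and to the draws. Every new frequency is $p'+O(M^{-1/8})$, except with probability $O(\ell M^{-1/4})$. This error is below $1/(4\ell)$. The total failure probability is $O(r\ell M^{-1/4})=o(1)$.

We next count the steps of equation (20), until its cap is reached.

- While $p<\kappa/4$, the quantity $z=2p/\kappa$ satisfies $z'\ge\sqrt z$. It starts at $16/\log M$, so this stage lasts $O(\log\log\log M)$ steps.
- While $\kappa/4\le p\le1/2$, each step increases $\sqrt p$ by at least $\sqrt\kappa/4$.
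- While $p>1/2$, each step decreases $\sqrt{1-p}$ by at least $\sqrt\kappa/4$.

The last two stages take at most $6/\sqrt\kappa+2\le r/4+2$ steps. Under the assumed lower bound on $r$, the construction therefore fits within $r$ generations. In its last generation, each state carries all the keys with probability at least $(1-5/(4\ell))^\ell\ge1/5$. With probability $1-o(1)$ such a state exists, and we let $Y$ be the first one.

*The other loci.* Condition on $x$, on all data at the key loci, and on the auxiliary randomness. This fixes the composition of every pool and the index of $Y$, without affecting the sampling at the other loci.

At any other locus, the expected frequency of the value opposite to $x$ is multiplied by at most $M^{-1/3}$ in each of the $s$ isolation steps. It does not increase afterwards. The probability that $Y$ differs from $x$ at some non-key locus within the segments is therefore at most

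$$\ell2^aM^{-s/3}\le M^{1/10-s/12}=o(1).$$

Thus $L(Y)=0$ with probability $1-o(1)$, and $\log S=\ell a\log2\ge cr^3\log^2M$. ∎

# References

1. Isomura, T. Quadratic speedup of global search using a biased crossover of two good solutions. arXiv:2111.07680 (2021).
2. Lehre, P. K. & Sudholt, D. Parallel black-box complexity with tail bounds. arXiv:1902.00107 (2019).
3. Brandenberger, A., Doron-Arad, I. & Mossel, E. Genetic algorithms with optimization guided operators. arXiv:2606.12279 (2026).
4. Livnat, A., Papadimitriou, C., Rubinstein, A., Valiant, G. & Wan, A. Satisfiability and evolution. arXiv:1312.1983 (2013).
5. Kimura, M. Natural selection as the process of accumulating genetic information in adaptive evolution. *Genet. Res.* **2**, 127-140 (1961).
6. Worden, R. P. A speed limit for evolution. *J. Theor. Biol.* **176**, 137-152 (1995).
7. Mühlenbein, H. & Schlierkamp-Voosen, D. Predictive models for the breeder genetic algorithm I. *Evol. Comput.* **1**, 25-49 (1993).
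8. Baum, E. B., Boneh, D. & Garrett, C. Where genetic algorithms excel. *Evol. Comput.* **9**, 93-124 (2001).
9. MacKay, D. J. C. *Information Theory, Inference, and Learning Algorithms*, Ch. 19 (Cambridge University Press, 2003).
10. Hledík, M., Barton, N. & Tkačik, G. Accumulation and maintenance of information in evolution. *Proc. Natl Acad. Sci. USA* **119**, e2123152119 (2022).
11. Mühlenbein, H. & Paaß, G. From recombination of genes to the estimation of distributions I. Binary parameters. *Parallel Problem Solving from Nature IV* 178-187 (1996).
12. Woolliams, J. A. & Thompson, R. A theory of genetic contributions. *Proceedings of the 5th World Congress on Genetics Applied to Livestock Production* (1994).
13. Hamming, R. W. Error detecting and error correcting codes. *Bell Syst. Tech. J.* **29**, 147-160 (1950).
14. Servin, B., Martin, O. C., Mézard, M. & Hospital, F. Toward a theory of marker-assisted gene pyramiding. *Genetics* **168**, 513-523 (2004).
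15. Bonami, A. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* **20**, 335-402 (1970).
16. O'Donnell, R. *Analysis of Boolean Functions* (Cambridge University Press, 2014).
17. Stein, E. M. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*, Ch. III (Princeton University Press, 1970).
18. Cover, T. M. & Thomas, J. A. *Elements of Information Theory* 2nd edn (Wiley, 2006).
19. Talagrand, M. *Upper and Lower Bounds for Stochastic Processes* (Springer, 2014).

**Table 1. Glossary of expressions**

| Expression | Description |
|:---:|:---|
| $N,\ M,\ r$ | Dimension, generation size and number of offspring generations |
| $P_m$ | Product distribution with mean $m$ |
| $S$ | Number of random samples equivalent to the best state found |
| $\Delta$ | Offspring means available in a single generation |
| $m_t$ | Mean of the pool that produces generation $t$ |
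| $Y$ | Final state |
| $u_t$ | Ancestral mixture of $Y$ before generation $t$ is sampled |
| $w_{t,j},\ W_t$ | Contributions to $Y$ of one state and of a whole generation |
| $H$ | Negative log probability of hitting the target with the skeleton fixed |
| $D_t$ | Expected divergence of $Y$ from $P_{u_t}$, given the history and a hit |
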